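\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,cite}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Bbl}{\mathbb{B}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ubar}{\overline{u}}
\newcommand{\bbar}{\overline{b}}
\newcommand{\Tt}{\widetilde{T}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\ehat}{\widehat{\varepsilon}}
\newcommand{\dhat}{\widehat{\delta}}
\newcommand{\boxalg}[1]{\begin{center}\fbox{\begin{minipage}{.95\linewidth}#1\end{minipage}}\end{center}}

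\begin{document}
\title{Certified Accuracy of the ADMM/Douglas--Rachford Algorithms under Persistent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the alternating directions method of multipliers for minimizing $J(u)+H(Au)$, with $J$ and $H$ convex and $A$ injective, when every evaluation of the underlying fixed point mapping on $\mathbb{R}^n$ has an arbitrary error of norm at most a known $\gamma>0$. We construct a randomized procedure that returns a point and a possibly infinite bound on its distance to every fixed point. The bound is correct with prescribed probability on every such problem, although no regularity constant and no a priori bound on the solution are supplied. Suppose that strong metric subregularity holds with constant $\kappa\ge1$ on a ball of radius $R\ge200\sqrt n\,\kappa\gamma$ containing the starting point, and that the budget is $N\gtrsim(\kappa\log(R/\gamma))^2$ evaluations. Then, at a fixed confidence level, the bound is $O(\kappa\gamma(1+n/\log N))$ with high probability, and a single coordinate is certified to within $O(\kappa\gamma\sqrt{1+n/\log N})$. Both orders are worst-case optimal among procedures that see the problem only through these evaluations and are correct on all convex problems. At a nondegenerate fixed point, for small $\gamma$, a nearby start and a budget of order at least $\log^2(1/\gamma)$, we determine the optimal order for each individual mapping, among procedures that are correct on all nonexpansive mappings. The same procedure attains it.
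\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25, 65K10, 65G20; Secondary 47H09, 68Q17, 94A08.

\noindent{\bfseries Keywords:} ADMM, Douglas--Rachford, a posteriori error bounds, inexact evaluation, metric subregularity, oracle complexity, statistical multiscale analysis}

\section{Introduction.}
A statistical guarantee for the minimizer of a variational model applies to a computed image only if one knows how far that image is from the minimizer. This concern led Aspelmeier, Charitha and Luke \cite{ACL} to prove local linear convergence of the alternating directions method of multipliers (ADMM) and the Douglas--Rachford algorithm under strong metric subregularity. Their error estimates rest on two suppositions, both of which they point out. The observed rate must be the true asymptotic rate, and the subproblems must be solved exactly. They close by calling for an analysis of the distance to the solution in which the errors remain at a fixed level.

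The link between subregularity and linear convergence is now well understood \cite{LTT,TPVZ}, and so is the effect of errors that decay \cite{EB,LFP}. Those results bound the distance to the solution in terms of a regularity constant which is rarely known. Accuracy certificates \cite{NOR} are computable, but they control optimality gaps over a bounded set given in advance.

We ask what distance to the solution can be \emph{certified} from $N$ evaluations of the fixed point mapping in dimension $n$, each wrong by up to $\gamma$. The certificate must be correct with prescribed probability on every convex problem, regular or not. We measure its size on problems that happen to be strongly metrically subregular with constant $\kappa$. Provided that this property holds on a large enough ball about the solution and that $N$ exceeds the threshold in Theorem \ref{t:upper1}, the optimal orders are as follows.
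\begin{center}
\begin{tabular}{ll}
distance to the fixed point, $\kappa$ supplied & $\kappa\gamma$\\
one coordinate of the fixed point, $\kappa$ not supplied & $\kappa\gamma\sqrt{1+n/\log N}$\\
distance to the fixed point, $\kappa$ not supplied & $\kappa\gamma\,(1+n/\log N)$
\end{tabular}
\end{center}
The first line is elementary. The other two are Theorems \ref{t:upper1} and \ref{t:lower1}. Thus both suppositions of \cite{ACL} can be removed, at a price in precision that cannot be avoided. In particular, certifying the accuracy $O(\kappa\gamma)$ that is actually attainable can take exponentially many evaluations in $n$.

When the mapping $T$ is differentiable at its fixed point $\xbar$ and $B=(\Id-T'(\xbar))^{-1}$ exists, we can say more. For small $\gamma$, a nearby start and a budget of order at least $\log^2(1/\gamma)$, the best certificate for that particular mapping has order
\[
\gamma\Big(\|B\|+\frac{\|B\|_F}{\sqrt{\log N}}+\frac{\tr(B+B^T-\Id)}{\log N}\Big)
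\]
(Theorems \ref{t:upper2} and \ref{t:lower2}). Here the competitors are all procedures that are correct on every nonexpansive mapping, including those tailored to $T$. One procedure, which knows neither $\kappa$ nor $B$, attains the upper bounds of both Theorems \ref{t:upper1} and \ref{t:upper2}. All lower bounds concern procedures whose only access to the problem is through evaluations of $T$.

The procedure adds a constant random push to the iteration and records how far the iterates give way. Several of its ingredients have a history. Random right-hand sides have been used to estimate condition numbers and errors without stability constants \cite{Dixon,KL,CP}. The closest such work is that of Smetana, Zahm and Patera \cite{SZP} on linear equations, which relies on adjoint solves. Aggregating the inequalities produced along a run is the idea behind \cite{NOR}, and our treatment of the remainder imitates iterative refinement. The lower bounds hide a point behind a small spherical cap, a device used for convex bodies in \cite{BGKKLS} and for approximately convex functions in \cite{RL}. The cost of certifying, as opposed to finding, an approximate optimum was studied for Lipschitz functions in \cite{BCG}.

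\subsection{Notation and definitions}
The spaces $U$ and $V$ are Euclidean, $n=\dim V$, and $\Bbl(x,r)$ is the closed ball of radius $r$ about $x$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Throughout, $T:V\to V$ is nonexpansive and $\Phi:=\Id-T$. The mapping $\Phi$ is monotone. By the contraction principle, $\Id+t\Phi$ has a continuous inverse on $V$ for each $t>0$.

\begin{defn}[persistent errors]
Let $\gamma>0$. A \emph{$\gamma$-oracle} for $T$ answers a query $z$ with a point $\Tt z$ such that $\|\Tt z-Tz\|\le\gamma$. The error may depend on everything that has happened so far, but not on random numbers yet to be drawn.
\end{defn}

All other arithmetic is taken to be exact.

\begin{defn}[valid certificates]\label{d:valid}
A \emph{procedure} receives $x^0\in V$, $\gamma>0$, $\alpha\in(0,1)$ and $N\ge2$. It makes at most $N$ queries, adaptively and possibly at random, and returns $\xhat\in V$ and $\ehat\in[0,+\infty]$. It is \emph{valid for $T$} if, for every $\gamma$-oracle, with probability at least $1-\alpha$,
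\[
\ehat=+\infty\qquad\mbox{or}\qquad\emptyset\ne\Fix T\subset\Bbl(\xhat,\ehat).
\]
A procedure for a given unit vector $\xi$ returns an interval of half-width $\dhat$ instead. It is valid if, with the same probability, this interval contains $\ip{\xi}{y}$ for all $y\in\Fix T$.
\end{defn}

\begin{defn}[subregularity above the error level]
Let $\xbar\in\Fix T$, $\kappa\ge1$ and $R>0$. We call $T$ \emph{$(\kappa,R)$-regular} at $\xbar$ if
\begin{equation}\label{e:reg}
\|z-\xbar\|\le\kappa\max\{\|\Phi(z)\|,\gamma\}\qquad\forall z\in\Bbl(\xbar,R).
\end{equation}
\end{defn}

Without the term $\gamma$, this is strong metric subregularity of $\Phi$ at $\xbar$ for $0$. That term also admits H\"older bounds: if $\|z-\xbar\|\le K\|\Phi(z)\|^\theta$ on the ball, with $0<\theta\le1$, then \eqref{e:reg} holds with $\kappa=\max\{1,K\gamma^{\theta-1}\}$.

\begin{defn}[nondegenerate fixed points]
A fixed point $\xbar$ is \emph{nondegenerate} if $T$ has a derivative $T'$ at $\xbar$ and $\Id-T'$ is invertible. We then write, for $L\ge1$,
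\[
B:=(\Id-T')^{-1},\qquad D:=B+B^T-\Id,\qquad
\Gamma(L):=\|B\|+\frac{\|B\|_F}{\sqrt L}+\frac{\tr D}{L}.
\]
\end{defn}

For $z=Bw$ we have
\begin{equation}\label{e:D}
\ip{w}{Dw}=\|z\|^2-\|T'z\|^2\ge0.
\end{equation}
Hence $D$ is positive semidefinite and $\|D\|\le2\|B\|$. Also $\|B\|\ge1/2$, because $\|T'\|\le1$.

\subsection{Preparatory abstract results}
\begin{lem}[small displacements are attained]\label{l:solve}
Let $T$ be $(\kappa,R)$-regular at $\xbar$ and let $\gamma\le\|p\|<R/\kappa$. Then there is a point $z_p$ with $\Phi(z_p)=p$ and $\|z_p-\xbar\|\le\kappa\|p\|$.
\end{lem}
\begin{proof}
Fix $\mu>0$. For $t\in[0,1]$ let $z(t)$ solve $\Phi(z)+\mu(z-\xbar)=tp$. This path is continuous and starts at $\xbar$. Since $\ip{\Phi(z)}{z-\xbar}\ge0$, we have $\|\Phi(z(t))\|\le\|p\|$. By \eqref{e:reg}, $\|z(t)-\xbar\|$ takes no value in $(\kappa\|p\|,R]$. Hence $\|z(1)-\xbar\|\le\kappa\|p\|$. Now take a cluster point of $z(1)$ as $\mu\to0$.
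\end{proof}

\begin{lem}[direction of escape]\label{l:escape}
If $\Fix T=\emptyset$, there is a unit vector $e$ with $\ip{\Phi(z)}{e}\le0$ for all $z\in V$.
\end{lem}
\begin{proof}
Let $y_m+m\Phi(y_m)=0$ for $m=1,2,\dots$. A cluster point of $(y_m)$ would be a fixed point, so $\|y_m\|\to\infty$. For fixed $z$ and large $m$, monotonicity gives
\[
\ip{\Phi(z)}{y_m-z}\le\ip{\Phi(y_m)}{y_m-z}=-\tfrac1m\ip{y_m}{y_m-z}\le0.
\]
Any cluster point $e$ of $y_m/\|y_m\|$ will do.
\end{proof}

We use three standard probability estimates. Let $g$ be a standard Gaussian vector, $a$ a unit vector, $E$ a matrix, and $e$ a uniform random unit vector in $\mathbb{R}^m$. Then
\begin{align}
\Pbb(\ip{g}{a}\ge t)&\ge \exp(-2t^2)&&(t\ge1),\label{e:tail}\\
\Pbb(\|Eg\|>\|E\|_F+t\|E\|)&\le \exp(-t^2/2)&&(t\ge0),\label{e:conc}\\
\Pbb(\ip{e}{a}>t)&\le \exp(-mt^2/2)&&(t\ge0).\label{e:cap}
\end{align}
The first holds at $t=1$ and persists because the Gaussian hazard rate is at most $t+1/t\le4t$. The second is Gaussian concentration \cite[Chapter 5]{BLM}. The third is the bound on spherical caps in \cite[Lemma 2.2]{Ball}.

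\section{Certified Error Bounds for Douglas--Rachford/ADMM}
Let $J$ and $H$ be proper, lower semicontinuous convex functions on $U$ and $V$, and let $A:U\to V$ be linear and injective. The problem is
\begin{equation}\tag{$\mathcal P$}\label{e:P}
\underset{u\in U}{\mbox{minimize}}\quad J(u)+H(Au).
\end{equation}
A \emph{KKT pair} is a pair $(\ubar,\bbar)$ with $\bbar\in\partial H(A\ubar)$ and $-A^T\bbar\in\partial J(\ubar)$. We do not assume that one exists. Fix $\eta>0$ and define, for $z\in V$,
\begin{subequations}\label{e:T}
\begin{align}
v(z)&:=\argmin_v\ \big\{H(v)+\tfrac\eta2\|v-z\|^2\big\},\label{e:v}\\
u(z)&:=\argmin_u\ \big\{J(u)+\tfrac\eta2\|Au-(2v(z)-z)\|^2\big\},\label{e:u}\\
Tz&:=z+2\big(Au(z)-v(z)\big).
\end{align}
\end{subequations}
The Douglas--Rachford operator is $\frac12(\Id+T)$. Iterating it is ADMM with multiplier $b=\eta(z-v(z))$ \cite{Gabay,EB}. One evaluation of $T$ therefore costs one ADMM step. The following standard facts are verified in the Appendix.

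\begin{propn}[inexact ADMM steps]\label{p:admm}
The mapping \eqref{e:T} is nonexpansive, and its fixed points are the points $A\ubar+\bbar/\eta$ with $(\ubar,\bbar)$ a KKT pair. Suppose that $\widetilde v$ solves \eqref{e:v} to within $\eta\gamma_1^2/2$ in value. Suppose also that $\widetilde u$ solves \eqref{e:u}, posed with $\widetilde v$, to within $\eta\gamma_2^2/2$ in value. Then $\Tt z:=z+2(A\widetilde u-\widetilde v)$ is within $\gamma:=2(\gamma_1+\gamma_2)$ of $Tz$. If moreover $\emptyset\ne\Fix T\subset\Bbl(z,\varepsilon)$, then $\|A(\widetilde u-\ubar)\|\le\varepsilon+\gamma$ for every solution $\ubar$ of \eqref{e:P}.
\end{propn}

So $\gamma$ can be enforced through the duality gaps of the two subproblems, and it remains to locate $\Fix T$. In the rest of this section $T$ is any nonexpansive mapping.

\subsection{Approaching the fixed point}
The plain iteration amplifies errors too much. For two lines in the plane at angle $\varphi\le\pi/6$, the mapping $T$ is a rotation by $2\varphi$ and $\kappa=1/(2\sin\varphi)$. Radial errors drive the Douglas--Rachford iterates to distance $\gamma/(2-2\cos\varphi)\ge2\kappa^2\gamma$ from the solution. We therefore take approximate proximal point steps for $\Phi$.

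\boxalg{\begin{algorithm}[Anchored iteration]\label{a:anchor}$~$\\
{\bf Initialization.} Given an integer $k\ge1$, set $x=x^0$ and\\
$\ell=\lceil\log_2(1+\|x^0-\Tt x^0\|/\gamma)\rceil$.\\
{\bf General step} (performed $\ell$ times). Starting from $z=x$, apply the update $z\leftarrow(k\Tt z+x)/(k+1)$ exactly $2k$ times. Then set $x=z$.\\
{\bf Output.} The point $x$.
\end{algorithm}}

\begin{lem}\label{l:anchor}
Let $T$ be $(\kappa,R)$-regular at $\xbar$, with $\|x^0-\xbar\|\le R$, $k\ge32\kappa$ and $R\ge3k\gamma$. Then the output of Algorithm \ref{a:anchor} satisfies $\|x-\xbar\|\le3k\gamma$.
\end{lem}
\begin{proof}
Consider one general step from a point $x$ with $d:=\|x-\xbar\|\le R$. The exact update is a contraction with factor $k/(k+1)$. Its fixed point $z^*$ satisfies $k\Phi(z^*)=x-z^*$. Monotonicity gives $\ip{x-z^*}{z^*-\xbar}\ge0$, so both $\|x-z^*\|$ and $\|z^*-\xbar\|$ are at most $d$. By \eqref{e:reg}, $\|z^*-\xbar\|\le\kappa d/k+\kappa\gamma$.

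After $2k$ inexact updates the iterate is within $d/4+k\gamma$ of $z^*$. The new distance to $\xbar$ is therefore at most $\frac9{32}d+\frac{33}{32}k\gamma$, which is at most $R$. Initially $d\le2^\ell\kappa\gamma$ by \eqref{e:reg}. After $\ell$ steps, $d\le\kappa\gamma+\frac{33}{23}k\gamma\le3k\gamma$.
\end{proof}

If $\kappa$ is supplied, this lemma is already a certificate of size $O(\kappa\gamma)$. If it is not, the point $x$ has to be tested.

\subsection{Probing}
A probe tries to bound the linear functional $\ip{w}{\cdot}$ on $\Fix T$. It pushes the iteration in the direction $w$. The part of the push that is not absorbed shows up as a net displacement, which becomes the direction of the next push.

\boxalg{\begin{algorithm}[Probe]\label{a:probe}$~$\\
{\bf Initialization.} Given $x,w\in V$ and $k\ge1$, set $w_0=w$, $h=0$ and $j=0$.\\
{\bf While $\|w_j\|>8\gamma$:}
\begin{itemize}
\item Set $a_j=\|w_j\|/\|w\|$, $p=w_j/a_j$ and $z_0=x$. Compute $z_{i+1}=\Tt z_i+p$ for $i=0,\dots,k-1$.
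\item Set $w_{j+1}=a_j(z_k-x)/k$ and add $a_jq_j$ to $h$, where
\[
q_j=\frac1k\sum_{i=1}^k\big(\ip{p}{z_i-x}+\gamma\|z_i-x\|\big)+\frac{\gamma^2-\|p\|^2}{2}.
\]
\item If $\|w_{j+1}\|>\max\{8\gamma,\|w_j\|/2\}$, set $h=+\infty$ and stop. Otherwise increment $j$.
\end{itemize}
{\bf Output.} $h(w):=h$.
\end{algorithm}}

In every round that is executed, $\|p\|=\|w\|$ and $a_j\le2^{-j}$. A probe with $\|w\|>8\gamma$ thus has at most $1+\log_2(\|w\|/8\gamma)$ rounds. The next inequality is deterministic and needs no regularity.

\begin{propn}[the probe inequality]\label{p:probe}
For any $x,w,k$ and any $\gamma$-oracle,
\begin{equation}\label{e:probe}
\ip{w}{y-x}\le h(w)+10\gamma\|y-x\|\qquad\forall y\in\Fix T.
\end{equation}
If $h(w)<\infty$ and $e$ is a unit vector with $\ip{\Phi(z)}{e}\le0$ for all $z$, then $\ip{w}{e}\le10\gamma$.
\end{propn}
\begin{proof}
Assume $h(w)<\infty$, and translate so that $x=0$. For $y\in\Fix T$, each step of round $j$ satisfies $\|z_{i+1}-p-y\|\le\|z_i-y\|+\gamma$. Squaring gives
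\[
\|z_{i+1}-y\|^2-\|z_i-y\|^2+2\ip{p}{y}\le2\ip{p}{z_{i+1}}+2\gamma(\|z_i\|+\|y\|)+\gamma^2-\|p\|^2.
\]
Sum over $i=0,\dots,k-1$, using $z_0=0$ and $\|z_k-y\|^2-\|y\|^2\ge-2\ip{z_k}{y}$. After multiplication by $a_j/2k$ we obtain
\[
\ip{w_j-w_{j+1}}{y}\le a_j(q_j+\gamma\|y\|).
\]
Now sum over the rounds. Since $\sum_ja_j\le2$ and the last $w_j$ has norm at most $8\gamma$, this proves \eqref{e:probe}.

For the second claim, note that
\[
w_j-w_{j+1}=\frac{a_j}{k}\sum_{i=0}^{k-1}(z_i-\Tt z_i).
\]
Hence $\ip{w_j-w_{j+1}}{e}\le a_j\gamma$, and we sum in the same way.
\end{proof}

\begin{lem}[probes succeed at regular fixed points]\label{l:succeed}
Let $T$ be $(\kappa,R)$-regular at $\xbar$, with $k\ge32\kappa$, $\|x-\xbar\|\le3k\gamma$ and $\kappa\|w\|<R$. Then $h(w)\le3k\|w\|^2$.
\end{lem}
\begin{proof}
We may assume $\sigma:=\|w\|>8\gamma$. In each round, Lemma \ref{l:solve} provides a fixed point $z_p$ of the nonexpansive mapping $T+p$. Then $\|z_i-z_p\|\le\|x-z_p\|+k\gamma$ for $i\le k$, and so
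\begin{equation}\label{e:stay}
\|z_i-x\|\le7k\gamma+2\|z_p-\xbar\|\le k(7\gamma+\sigma/16).
\end{equation}
If $\sigma\le16\gamma$, this gives $\|w_1\|\le8\gamma$. If $\sigma>16\gamma$, it gives $\|w_{j+1}\|\le\|w_j\|/2$ in every round. In both cases $h(w)$ is finite. The right side of \eqref{e:stay} is at most $k\sigma$, so $q_j\le\frac98k\sigma^2$. The claim follows from $\sum_ja_j\le2$.
\end{proof}

\subsection{The certificate}
\boxalg{\begin{algorithm}[Certified ADMM]\label{a:main}$~$\\
{\bf Initialization.} Given $x^0,\gamma,\alpha,N$ and optionally a unit vector $\xi$, choose $L\ge1$. Set
\[
M=\big\lceil \exp(2L)\log(\alpha^{-1}\log_2N)\big\rceil,\qquad s=\gamma\sqrt{1+n/L}.
\]
{\bf Stage $k=2,4,8,\dots$ (with $k\le N$):}
\begin{itemize}
\item Compute $x_k$ by Algorithm \ref{a:anchor}.
\item Draw fresh independent standard Gaussian vectors $g_1,\dots,g_M$. Using Algorithm \ref{a:probe} at $x_k$, compute
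\[
\varepsilon_k=\gamma^{-1}\max\big\{0,\ h(11\gamma g_1/\sqrt L),\dots,h(11\gamma g_M/\sqrt L)\big\}.
\]
\item If $\xi$ is given, compute $\delta_k=\big(\max\{0,h(s\xi),h(-s\xi)\}+10\gamma\varepsilon_k\big)/s$.
\end{itemize}
{\bf Output.} Stop when the budget or the stages run out. Among the completed stages, return the pair $(x_k,\varepsilon_k)$ with least $\varepsilon_k$, and the interval $\ip{\xi}{x_k}\pm\delta_k$ with least $\delta_k$. If no stage was completed, return $x^0$ with infinite bounds.
\end{algorithm}}

\begin{thm}[validity]\label{t:valid}
For every $L\ge1$, Algorithm \ref{a:main} is valid for every nonexpansive $T$. In particular it is valid for every problem \eqref{e:P}.
\end{thm}
\begin{proof}
Fix a stage and condition on the history up to the computation of $x_k$. We choose a unit vector $e$ as follows.
\begin{itemize}
\item If $\Fix T$ is nonempty and bounded, let $y$ be a fixed point farthest from $x_k$, and write $y-x_k=\|y-x_k\|e$.
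\item If $\Fix T$ is unbounded, let $e$ be a limit of directions of fixed points tending to infinity.
\item If $\Fix T$ is empty, take $e$ from Lemma \ref{l:escape}.
\end{itemize}
By \eqref{e:tail}, except with probability $(1-\exp(-2L))^M\le\alpha/\log_2N$, one of the $M$ probe vectors $w$ satisfies $\ip{w}{e}\ge11\gamma$.

In the first case, \eqref{e:probe} then gives $\gamma\|y-x_k\|\le h(w)$, so $\Fix T\subset\Bbl(x_k,\varepsilon_k)$. In the other two cases, Proposition \ref{p:probe} forces $h(w)=+\infty$. Whenever $\Fix T\subset\Bbl(x_k,\varepsilon_k)$, inequality \eqref{e:probe} for $\pm s\xi$ shows that $|\ip{\xi}{y-x_k}|\le\delta_k$ on $\Fix T$. There are at most $\log_2N$ stages, so a union bound finishes the proof.
\end{proof}

\begin{thm}[certified accuracy I]\label{t:upper1}
Let $T$ be $(\kappa,R)$-regular at $\xbar$, with $\|x^0-\xbar\|\le R$ and $R\ge200\sqrt n\,\kappa\gamma$. Suppose that
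\[
N\ge\max\big\{1/\alpha,\ C(\kappa\log(R/\gamma))^2\big\},
\]
and run Algorithm \ref{a:main} with $L=\frac18\log N$. Then for every $\gamma$-oracle, with probability at least $1-1/N$,
\[
\ehat\le C\kappa\gamma\Big(1+\frac{n}{\log N}\Big),\qquad
\dhat\le C\kappa\gamma\Big(1+\frac{n}{\log N}\Big)^{1/2}.
\]
\end{thm}
\begin{proof}
For $C$ large we have $L\ge1$ and $M\le3N^{1/4}\log N$, and at most $N$ Gaussian vectors are drawn in total. For a matrix $E$ chosen before $g$ is drawn, \eqref{e:conc} shows that
\begin{equation}\label{e:event}
\|Eg\|\le\|E\|_F+7\sqrt L\,\|E\|
\end{equation}
fails with probability at most $N^{-3}$. We work on the event that \eqref{e:event} holds with $E=\Id$ for all vectors drawn. Every probe vector then satisfies
\begin{equation}\label{e:wsize}
\|w\|\le11\gamma\big(7+\sqrt{n/L}\big)\le88\gamma\sqrt n.
\end{equation}
The number of queries made up to the end of stage $k$ is therefore at most
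\begin{equation}\label{e:cost}
Ck\big(\log(R/\gamma)+M\log(2n)\big)\le Ck\sqrt N\log(R/\gamma).
\end{equation}

Let $k$ be the power of two in $[32\kappa,64\kappa)$. By \eqref{e:cost} and the assumption on $N$, stage $k$ is completed. Since $R\ge200\sqrt n\,\kappa\gamma$, Lemmas \ref{l:anchor} and \ref{l:succeed} apply to it. With \eqref{e:wsize} they give $\varepsilon_k\le Ck\gamma(1+n/L)$ and
\[
\delta_k\le3ks+10\gamma\varepsilon_k/s\le Ck\gamma\sqrt{1+n/L}.\qedhere
\]
\end{proof}

\begin{remark}[few probes]\label{r:cheap}
With $L=1$ there are only $M=O(\log(\alpha^{-1}\log_2 N)+1)$ random probes per stage. Keep the assumptions of Theorem \ref{t:upper1} on $T$, $x^0$ and $R$. By \eqref{e:conc}, all Gaussian vectors have norm at most $8\sqrt n$ except with probability $M\exp(-24n)\log_2N$. On that event the same proof gives a certificate of size $O(n\kappa\gamma)$ after $O(\kappa(\log(R/\gamma)+M\log 2n))$ evaluations, provided the budget allows that many.
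\end{remark}

\begin{remark}[no regularity]\label{r:noreg}
Suppose only that $\Fix T=\{\xbar\}$, and fix $0<\varepsilon<R$. By compactness, $\|\Phi\|$ has a positive minimum on the annulus $\varepsilon\le\|z-\xbar\|\le R$. Hence \eqref{e:reg} holds with $\kappa=\varepsilon/\gamma$ for all small $\gamma$. So any prescribed accuracy is certified once the precision and the budget are high enough.
\end{remark}

At a nondegenerate fixed point the same algorithm adapts to the whole derivative.

\begin{thm}[certified accuracy II]\label{t:upper2}
Let $\xbar$ be a nondegenerate fixed point of $T$. There are $R,\gamma_0,K>0$, depending only on $T$, with the following property. Let $\|x^0-\xbar\|\le R$, $\gamma\le\gamma_0$ and $N\ge\max\{1/\alpha,K\log^2(1/\gamma)\}$, and run Algorithm \ref{a:main} with $L=\frac18\log N$. Then for every $\gamma$-oracle, with probability at least $1-1/N$,
\[
\ehat\le C\gamma\,\Gamma(\log N).
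\]
\end{thm}
\begin{proof}
Translate so that $\xbar=0$. Choose $R$ such that $\|Tz-T'z\|\le\|z\|/(2\|B\|)$ on $\Bbl(0,R)$. Then \eqref{e:reg} holds with $\kappa=2\|B\|$. Let $k$ be the least power of two with
\[
k\ge160\big(\|B\|+\|B\|_F/\sqrt L\big).
\]
Then $k\ge32\kappa$, and $k$ is bounded in terms of $T$ alone.

With probability at least $1-5N^{-2}\ge1-1/N$, every Gaussian vector drawn satisfies \eqref{e:event} for the five matrices $\Id$, $B$, $B^T$, $D^{1/2}$ and $x^T$. Here $x$ is the base point of the stage in which the vector is drawn. We work on this event. For suitable $K$ and $\gamma_0$, stage $k$ is completed by \eqref{e:cost}, and Lemmas \ref{l:solve}, \ref{l:anchor} and \ref{l:succeed} apply to it. In particular $x:=x_k$ satisfies $\|x\|\le3k\gamma$. By differentiability we may also take $\gamma_0$ so small that
\begin{equation}\label{e:lin}
\|Tz-T'z\|\le\gamma\qquad\mbox{whenever}\quad\|z\|\le(11k+88\kappa\sqrt n)\gamma.
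\end{equation}

Consider a probe vector $w=11\gamma g/\sqrt L$ of stage $k$ with $\|w\|>8\gamma$. By \eqref{e:wsize}, the point $z_w$ of Lemma \ref{l:solve} lies in the ball in \eqref{e:lin}. Hence, by \eqref{e:event},
\[
\|z_w\|\le\|Bw\|+\gamma\|B\|\le k\gamma/2.
\]
The first inequality in \eqref{e:stay} now gives $\|z_i-x\|\le8k\gamma$. So the probe ends after one round, and its iterates stay in the ball in \eqref{e:lin}.

It follows that $z_{i+1}=T'z_i+w+r_i$ with $\|r_i\|\le2\gamma$. Averaging these equations, the mean $m:=\frac1k\sum_{i=1}^kz_i$ satisfies
\[
(\Id-T')m=w+\frac1kT'(x-z_k)+\frac1k\sum_{i=0}^{k-1}r_i.
\]
Thus $m=B(w+r)$ with $\|r\|\le10\gamma$. Since $\ip{w}{Bw}-\frac12\|w\|^2=\frac12\ip{w}{Dw}$, we obtain
\[
h(w)=q_0\le\tfrac12\ip{w}{Dw}+10\gamma\|B^Tw\|+|\ip{w}{x}|+9k\gamma^2.
\]
By \eqref{e:event}, the first three terms are at most $C\gamma^2$ times $\tr D/L+\|D\|$, $\|B\|_F/\sqrt L+\|B\|$ and $k$, respectively. Hence $\varepsilon_k\le C\gamma\Gamma(L)\le C\gamma\Gamma(\log N)$.
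\end{proof}

\section{Limits of Certification}
To show that a certificate for $T$ cannot be small, we construct another mapping with a distant fixed point, for which the exact values of $T$ are admissible inexact answers. Throughout this section $\alpha\le1/8$.

\begin{lem}[indistinguishable problems]\label{l:two}
Let $\Fix T=\{\xbar\}$ and let $y$ be a random point. For each value of $y$, let $T_y$ be nonexpansive with $\Fix T_y=\{y\}$, and suppose that $\|T_yz-Tz\|\le\gamma$ on a set $G_y$. Assume that the relation $z\in G_y$ is measurable and that
\begin{equation}\label{e:hidden}
\Pbb(z\notin G_y)\le\frac1{4N}\qquad\forall z\in V.
\end{equation}
Run a procedure that is valid for $T$ and for every $T_y$ on the exact values of $T$, independently of $y$. Then $2\ehat\ge\|y-\xbar\|$ with probability at least $1/2$. A procedure for a unit vector $\xi$ likewise has $2\dhat\ge|\ip{\xi}{y-\xbar}|$ with probability at least $1/2$.
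\end{lem}
\begin{proof}
Fix $y$. The oracle that answers $Tz$ on $G_y$ and $T_yz$ elsewhere is a $\gamma$-oracle for $T_y$. With the same random numbers, the run on this oracle coincides with the run on $T$ unless the latter queries a point outside $G_y$. The queries of the run on $T$ are independent of $y$. So by \eqref{e:hidden} this happens with probability at most $1/4$ on average over $y$.

The ball returned for $T$ therefore misses $y$ with probability at most $\alpha+1/4$. It misses $\xbar$ with probability at most $\alpha$. With probability at least $1/2$ it contains both. The argument for intervals is the same.
\end{proof}

\subsection{Convex problems}
For $J=0$, $A=\Id$ and $\eta=1$, the mapping \eqref{e:T} is $T=2\operatorname{prox}_H-\Id$. Let $\mathcal T$ be the class of these mappings for which $H$ has a unique minimizer. For $\kappa\ge1$, the quadratic $H(v)=\|v\|^2/(4\kappa-2)$ gives
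\[
T_\kappa z:=z-z/\kappa.
\]
This mapping is $(\kappa,R)$-regular at $0$ for every $R$.

\begin{lem}[planting a minimizer]\label{l:convex}
Let $\|y\|\ge2\kappa\gamma$. There is $T_y\in\mathcal T$ with $\Fix T_y=\{y\}$ such that $\|T_yz-T_\kappa z\|\le\gamma$ on
\[
G_y:=\big\{z:\ \ip{z}{y}\le\tfrac12\sqrt{\kappa\gamma\|y\|}\,\|z\|\big\}.
\]
\end{lem}
\begin{proof}
Put $a=y/\|y\|$, $d=\|y\|-\kappa\gamma$ and $\theta=\frac12\sqrt{\kappa\gamma/\|y\|}\le\frac12$. Define
\[
\psi(w):=\max\Big\{\frac\kappa2\|w\|^2+\kappa\gamma\ip{w}{a},\ \ \frac\kappa4\|w\|^2+\ip{w}{y}+\frac{d\gamma}4\Big\},
\]
and set $T_y:=\Id-\nabla\psi^*$, where $\psi^*$ is the Fenchel conjugate. The function $\frac12\psi(2\,\cdot)-\frac12\|\cdot\|^2$ is finite and convex because $\kappa\ge1$. Let $H$ be its conjugate. The Moreau envelope of $H$ is $\frac12\psi^*$, so $T_y=2\operatorname{prox}_H-\Id$. Only the second branch of $\psi$ is active near $0$. Hence $\Fix T_y=\partial\psi(0)=\{y\}$.

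Let $z\in G_y$, so that $\ip{z}{a}\le\theta\|z\|$, and put $w=z/\kappa-\gamma a$. Then
\[
\ip{w}{a}\le\theta(\|w\|+\gamma)-\gamma\le\theta\|w\|-\gamma/2.
\]
At $w$, the first branch of $\psi$ minus the second equals
\[
\frac\kappa4\|w\|^2-d\ip{w}{a}-\frac{d\gamma}4
\ \ge\ \frac\kappa4\|w\|^2-d\theta\|w\|+\frac{d\gamma}4
\ \ge\ \frac{d\gamma}4-\frac{d^2\theta^2}{\kappa}\ \ge\ 0.
\]
The first branch is thus active at $w$, and its gradient there is $z$. So $z\in\partial\psi(w)$, that is, $\nabla\psi^*(z)=w$. This gives $T_yz=T_\kappa z+\gamma a$.
\end{proof}

\begin{thm}[sharpness I]\label{t:lower1}
Let $\kappa\ge1$, $\gamma>0$, $N\ge2$ and $\alpha\le1/8$. Run any procedure that is valid on $\mathcal T$ on the exact values of $T_\kappa$, from any starting point. With probability at least $1/2$,
\[
\ehat\ge c\kappa\gamma\Big(1+\frac n{\log N}\Big).
\]
For any unit vector $\xi$, a procedure for $\xi$ that is valid on $\mathcal T$ likewise has $\dhat\ge c\kappa\gamma(1+n/\log N)^{1/2}$ with probability at least $1/2$.
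\end{thm}
\begin{proof}
Fix a unit vector $\xi$ and put $m=(n-1)/\log(4N)$. Note that $1+n/\log N\le C(1+m)$.

If $m<64$, take $y=\kappa\gamma\xi$, $T_yz=z-(z-y)/\kappa$ and $G_y=V$. Both claims follow from Lemma \ref{l:two}.

If $m\ge64$, put $\rho=\kappa\gamma m/32$ and $\delta=\frac14\sqrt{\kappa\gamma\rho}$, so that $\delta=\rho\sqrt{2/m}$. Let $y=\delta\xi+\rho e$, where $e$ is uniform on the unit sphere of $\xi^\perp$. Then $\|y\|\ge\rho\ge2\kappa\gamma$. For fixed $z$, \eqref{e:cap} gives $\ip{z}{e}\le\sqrt{2/m}\,\|z\|$ except with probability $1/(4N)$. When this holds,
\[
\ip{z}{y}\le2\delta\|z\|\le\tfrac12\sqrt{\kappa\gamma\|y\|}\,\|z\|.
\]
So the sets of Lemma \ref{l:convex} satisfy \eqref{e:hidden}. Lemma \ref{l:two} gives $\ehat\ge\rho/2$ and $\dhat\ge\delta/2$, each with probability at least $1/2$.
\end{proof}

The translated quadratics in the first case are $(\kappa,R)$-regular. They show that the order $\kappa\gamma$ cannot be improved even when $\kappa$ is supplied.

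\subsection{Individual mappings}
For general nonexpansive mappings there is a simple criterion for when a fixed point can be planted.

\begin{lem}[planting a fixed point]\label{l:plant}
For every nonexpansive $T$ and every $y\in V$ there is a nonexpansive $T_y$ with $\Fix T_y=\{y\}$ such that $\|T_yz-Tz\|\le\gamma$ on
\[
G_y:=\{z:\ \|Tz-y\|\le\|z-y\|+\gamma/2\}.
\]
\end{lem}
\begin{proof}
Let $S$ be the proximal mapping of $\frac\gamma2\|\cdot-y\|$. It is nonexpansive, and it moves each point toward $y$ by $\gamma/2$, stopping if it reaches $y$. On $G_y$ we have $\|STz-y\|\le\|z-y\|$. Hence the mapping on $G_y\cup\{y\}$ that equals $ST$ on $G_y$ and fixes $y$ is well defined and nonexpansive. By Kirszbraun's theorem \cite{Kirszbraun} it has a nonexpansive extension $T_1:V\to V$. Put $T_y=ST_1$. This mapping fixes $y$, brings every other point strictly closer to $y$, and is within $\gamma$ of $T$ on $G_y$.
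\end{proof}

\begin{remark}[uniqueness is necessary]\label{r:unique}
If $y,y'\in\Fix T$, then $G_y=G_{y'}=V$. Consider a procedure that is valid for all nonexpansive mappings with a unique fixed point. On $T$ it returns $\ehat\ge\|y-y'\|/2$ with probability at least $1-2\alpha$. This is a converse to Remark \ref{r:noreg}. It also shows that the obstruction would remain if Definition \ref{d:valid} asked only for the distance to the nearest fixed point.
\end{remark}

\begin{thm}[sharpness II]\label{t:lower2}
Let $\xbar$ be a nondegenerate fixed point of $T$. There is $\gamma_0>0$, depending only on $T$, such that the following holds for all $\gamma\le\gamma_0$, $N\ge3$ and $\alpha\le1/8$. Take any procedure that is valid for all nonexpansive mappings with a unique fixed point, and run it on the exact values of $T$. With probability at least $1/2$,
\[
\ehat\ge c\gamma\,\Gamma(\log N).
\]
\end{thm}
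\begin{proof}
Translate so that $\xbar=0$. This fixed point is isolated and $\Fix T$ is convex, so it is unique. Put $L=\log(16N)$ and $\Gamma=\Gamma(L)$. Then $\Gamma\ge\frac14\Gamma(\log N)$.

\emph{Step 1: the linearization.} We construct a random point $y$ with $c\gamma\Gamma\le\|y\|\le2\gamma\Gamma$ such that
\begin{equation}\label{e:step1}
\Pbb\big(\|T'z-y\|>\|z-y\|+\gamma/4\big)\le\frac1{4N}\qquad\forall z\in V.
\end{equation}
Let $\beta=1/128$ and $\rho=\beta\gamma\Gamma/12$.

Suppose first that $\gamma\|B\|\ge\rho$. Take $y=Bp$, where $\|p\|=\gamma/4$ and $\|Bp\|=\gamma\|B\|/4$. Then $\|T'y-y\|=\gamma/4$, so the event in \eqref{e:step1} is empty.

Suppose now that $\gamma\|B\|<\rho$. Let $y$ be a centered Gaussian vector with covariance
\[
\Sigma=\frac\beta L\big(\gamma\rho D+\gamma^2B^TB\big).
\]
One of $\tr D/L$ and $\|B\|_F/\sqrt L$ is at least $\Gamma/3$. Together with $\|D\|\le2\|B\|$, this gives
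\[
4\rho^2\le\tr\Sigma\le\gamma^2\Gamma^2,\qquad\|\Sigma\|\le3\beta\rho^2/L.
\]
The variance of $\|y\|^2$ is at most $2\|\Sigma\|\tr\Sigma$. By Chebyshev's inequality, the event $\rho\le\|y\|\le2\gamma\Gamma$ has probability at least $1/2$. We condition $y$ on this event.

Fix $z$ and write $z=Bw$. By the Gaussian tail bound, except with conditional probability $4\exp(-L)=1/(4N)$,
\[
\ip{w}{y}\le\sqrt{2\beta\big(\gamma\rho\ip{w}{Dw}+\gamma^2\|z\|^2\big)}
\quad\mbox{and}\quad
\ip{z}{y}\le\sqrt{6\beta}\,\rho\|z\|\le\tfrac12\rho\|z\|.
\]
The second inequality gives $\|z-y\|^2\ge\|z\|^2+\rho^2-\rho\|z\|\ge\frac14(\|z\|+\rho)^2$. The first then gives
\[
2\ip{w}{y}\le\ip{w}{Dw}+2\beta\gamma\rho+\sqrt{8\beta}\,\gamma\|z\|\le\ip{w}{Dw}+\frac\gamma2\|z-y\|.
\]
By \eqref{e:D},
\[
\|T'z-y\|^2-\|z-y\|^2=2\ip{w}{y}-\ip{w}{Dw}\le\frac\gamma2\|z-y\|.
\]
This proves \eqref{e:step1}.

\emph{Step 2: the nonlinear mapping.} Put $r=16\gamma\Gamma(1)^2$, so that $\|y\|^2/(2r)\le\gamma/8$. Choose $\gamma_0$ so small that $\|Tu-T'u\|\le\gamma/8$ on $\Bbl(0,r)$ for all $\gamma\le\gamma_0$. This choice depends only on $T$.

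Given $z\in V$, let $u$ be its projection onto $\Bbl(0,r)$. If $u\ne z$, then
\[
\|z-y\|\ge\|z-u\|+r-\frac{\ip{u}{y}}r\ge\|z-u\|+\|u-y\|-\frac{\|y\|^2}{2r}.
\]
The last step uses $2r\|u-y\|\le r^2+\|u-y\|^2$. Nonexpansiveness gives $\|Tz-y\|\le\|z-u\|+\|Tu-y\|$. So, whether or not $u=z$,
\[
\|Tz-y\|-\|z-y\|\le\|T'u-y\|-\|u-y\|+\gamma/4.
\]
By \eqref{e:step1} at $u$, the sets of Lemma \ref{l:plant} satisfy \eqref{e:hidden}. Lemma \ref{l:two} completes the proof.
\end{proof}

\section{Application: imaging with statistical multiscale constraints}
Given data $Y\in V$, windows $\omega_j$ and a threshold $q>0$, the multiscale estimator of \cite{FMM} solves
\[
\mbox{minimize }J(u)\quad\mbox{subject to}\quad Au\in\Omega:=\{v:\ |\ip{\omega_j}{v-Y}|\le q\mbox{ for all }j\}.
\]
This is \eqref{e:P} with $H$ the indicator function of the polyhedron $\Omega$. Let $J$ be a convex quadratic, as in the experiments of \cite{ACL}. Assume that $A$ is invertible and that the solution $\ubar$ is unique.

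The multiplier $\bbar=-A^{-T}\nabla J(\ubar)$ is then unique, even if the active windows are linearly dependent. The mapping $T$ is piecewise affine with a single fixed point. By \cite[Proposition 1.2]{ACL} and compactness, \eqref{e:reg} holds on every ball about that point, with $\kappa$ independent of $\gamma$. So Theorem \ref{t:upper1} applies for small $\gamma$ and large $N$. Proposition \ref{p:admm} turns its output into a bound on $\|A(\widetilde u-\ubar)\|$.

In \cite{ACL} the constraint is replaced by an exact penalty whose threshold is unknown. The certificate does not need that threshold. Suppose that a computed $\widetilde v$ lies in $\Omega$ and solves the penalized version of \eqref{e:v} to within $\eta\gamma_1^2/2$. The penalty vanishes on $\Omega$, so $\widetilde v$ also solves the constrained version to that accuracy. A run in which all $\widetilde v$ are of this kind is therefore a run for the constrained model.

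Under strict complementarity, the trace term in $\Gamma$ is explicit. Split $V=V_1\oplus V_2$ orthogonally, where $V_2$ is spanned by the active windows. Write $G=A^{-T}\nabla^2J\,A^{-1}$ in the corresponding blocks.

\begin{propn}
Under the assumptions of this section, suppose that $\bbar$ lies in the relative interior of the normal cone to $\Omega$ at $A\ubar$. Then the fixed point is nondegenerate and
\[
\tr D=\eta\tr\big(G_{11}^{-1}\big)+\eta^{-1}\tr\big(G_{22}-G_{21}G_{11}^{-1}G_{12}\big).
\]
\end{propn}
\begin{proof}
Near the fixed point, the projection onto $\Omega$ is affine, and its derivative is the projector onto $V_1$. Uniqueness of $\ubar$ makes $G_{11}$ positive definite.

Write $z=z_1+z_2$ and $a=(\Id+G/\eta)^{-1}(z_1-z_2)$. Then $T'z=2a-(z_1-z_2)$, so $w:=z-T'z=2(z_1-a)$. It follows that $a_2=-w_2/2$ and $(Ga)_1=\eta w_1/2$. These equations determine $a$, and hence $z$, from $w$. So $\Id-T'$ is invertible. By \eqref{e:D} and completion of the square,
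\[
\ip{w}{Dw}=\frac4\eta\ip{a}{Ga}=\eta\ip{w_1}{G_{11}^{-1}w_1}+\frac1\eta\ip{w_2}{(G_{22}-G_{21}G_{11}^{-1}G_{12})w_2}.\qedhere
\]
\end{proof}

Weakly determined image directions, that is, small eigenvalues of $G_{11}$, thus \emph{add up} in the certifiable error. The attainable error $O(\gamma\|B\|)$ reflects only the worst direction.

\section{Concluding remarks}
The distance from an inexact ADMM computation to the solution can be bounded, with prescribed confidence, without assuming that an observed rate will persist. Under strong metric subregularity, and above the budget threshold of Theorem \ref{t:upper1}, not knowing the regularity constant costs a factor of order $1+n/\log N$ in the worst case. At a nondegenerate fixed point and for small $\gamma$, the factor is $\Gamma(\log N)/\|B\|$.

These results have limits. The constants have not been optimized, and no numerical experiments are reported. The lower bounds do not apply to methods that use further information about $J$ and $H$. A known modulus of strong convexity, for instance, converts a duality gap into a distance bound. The alternatives in Theorem \ref{t:lower1} come from convex problems, whereas those in Theorem \ref{t:lower2} are only shown to be nonexpansive.

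Finally, our certificate locates the solution and the multiplier together. By Remark \ref{r:unique} it cannot be small when the scaled multipliers $\bbar/\eta$ are far apart. We leave open the sharp accuracy with which a unique primal solution can be certified in that case.

\section*{Appendix}
\emph{Proof of Proposition \ref{p:admm}.}
For $t\in V$ let $Q(t)=Au$, where $u$ minimizes $J(u)+\frac\eta2\|Au-t\|^2$. This minimizer exists and is unique because $A$ is injective. It is characterized by $\eta A^T(t-Au)\in\partial J(u)$. Monotonicity of $\partial J$ gives
\[
\ip{(t-Q(t))-(t'-Q(t'))}{Q(t)-Q(t')}\ge0.
\]
So $Q$ and $2Q-\Id$ are nonexpansive. The same holds for $v(\cdot)$ and $2v(\cdot)-\Id$. Hence $T=(2Q-\Id)\circ(2v(\cdot)-\Id)$ is nonexpansive.

With $b=\eta(z-v(z))$, the optimality conditions for \eqref{e:v} and \eqref{e:u} read
\[
b\in\partial H(v(z)),\qquad-A^T\big(b+\eta(Au(z)-v(z))\big)\in\partial J(u(z)).
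\]
If $Tz=z$, then $Au(z)=v(z)$ and $(u(z),b)$ is a KKT pair. Conversely, a KKT pair satisfies these conditions at $z=A\ubar+\bbar/\eta$, with $v(z)=A\ubar$ and $u(z)=\ubar$.

The quadratic terms in the two subproblems give $\|\widetilde v-v(z)\|\le\gamma_1$ and $\|A\widetilde u-Q(2\widetilde v-z)\|\le\gamma_2$. So $\Tt z$ is within $2\gamma_2$ of $(2Q-\Id)(2\widetilde v-z)$, which is within $2\gamma_1$ of $Tz$.

If one KKT pair exists, its multiplier $\bbar$ forms a KKT pair with every solution $\ubar$. For the corresponding fixed point $\xbar$ we have $A\ubar=Q(2v(\xbar)-\xbar)$. Therefore
\[
\|A(\widetilde u-\ubar)\|\le\gamma_2+2\gamma_1+\|z-\xbar\|\le\gamma+\varepsilon.\eqno\Box
\]

\end{document}
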